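# Exact Label Propagation through the Marginal Constraint of Neural Optimal Transport: Convex Costs Need Six Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-guided neural optimal transport (OT) uses a few labeled target points in its cost. Unlabeled target points enter only through the marginal constraint. We determine when such a method can extend the labels to whole classes. We assume that the target classes are connected, separated by a fixed small gap and weighted like the source classes. The cost is convex and is the expectation of a continuous loss of $K$ generated samples. For two balanced classes in dimension at least two, exact recovery on all such targets is possible if and only if $K\ge6$. For $K=6$ we construct a cost whose OT plans are all correct with one label per class. For $K\le5$, if the labels enter the cost through a linear term, the best achievable error is exactly $1/2$, however many labels are given. This error is the worst case over targets, label positions and OT plans. We also give a high-dimensional example in which the energy-distance cost of Asadulaev et al. is strictly worse than ignoring the unlabeled data.

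## 1 Introduction

Asadulaev et al. (2024) extend neural OT to convex cost functionals that can be estimated from generated samples. Their main application is dataset transfer: each source class should be mapped to the corresponding target class, although few target points are labeled. Their cost compares the output of each class with its labeled points in the energy distance. The unlabeled points train the dual potential, which enforces the marginal constraint.

How much can a better cost extract from the unlabeled data? The basic test in semi-supervised learning is the *cluster assumption*. If the classes are connected and separated, then the target distribution and one label per class determine every label. We ask whether a convex cost can recover them through the marginal constraint. The answer is governed by the *order* of the cost, which is the number of generated samples that one term of its estimator uses.

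The **main contributions** are:

1. We prove that no convex cost of order at most five recovers all clustered targets exactly (§4). If the labels enter linearly, its worst-case error is at least that of a coin flip. With linear label dependence, the same holds at every order for costs that are sums over classes.
2. We construct a convex cost of order six, with linear label dependence, that is exact with one label per class (§5.1). Its label error is controlled by the square root of the duality gaps (§5.2).
3. We compute the limiting error of the energy-distance cost on two parallel spheres (§6). It can be $16\%$ when a classifier using only the labeled points has error $0.13\%$.

The table summarizes the worst case over targets with two balanced classes in $[-1,1]^D$, where $D\ge2$, the gap is $r\le1/8$ and there are $m$ labels per class.

| Order of the convex cost | At most 3 | 4 or 5 | At least 6 |
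|---|---|---|---|
| Linear label dependence, worst-case labels: best error | $1/2$ | $1/2$ | $0$ |
| Any label dependence, random labels | mean error $\ge\frac12-mr^{D-1}$ | inexact with probability arbitrarily near $1$ | $0$ is attained |

The number six arises as follows. To propagate labels, one compares the class fractions $a_i/q_i$ and $a_j/q_j$ in adjacent cells. The cost does not know the cell masses $q_i$, so it must estimate them from generated samples. Clearing denominators gives the penalty $(a_iq_j-a_jq_i)^2$, which has order four and is not convex. Two more samples suffice to make it convex without changing its minimizers. A rigidity theorem for convex polynomials shows that no other construction can save a sample.

**Notations.** We write $\mathcal P(S)$ for the probability distributions on a compact set $S$, and $\mu(y)$ for the mass of a point. The plans with first marginal $\mathbb P$ form the set $\Pi(\mathbb P)$. Those that also have second marginal $\mathbb Q$ form $\Pi(\mathbb P,\mathbb Q)$. The derivative in direction $d$ is $\partial_d$. A real number $t$ also denotes the point $(t,0,\dots,0)$.

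## 2 Background

**General OT.** Let $\mathcal X=\mathcal Y=[-1,1]^D$. For a convex lower semi-continuous functional $\mathcal F$ on $\Pi(\mathbb P)$, Asadulaev et al. (2024, Theorem 1) show that
$$\mathrm{Cost}=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\mathcal F(\pi)=\sup_{v\in\mathcal C(\mathcal Y)}\ \inf_{\pi\in\Pi(\mathbb P)}\mathcal L(v,\pi),\qquad \mathcal L(v,\pi)=\mathcal F(\pi)-\int v(y)\,d\pi+\int v\,d\mathbb Q .$$
They represent $\pi$ by a stochastic map and train neural networks for the map and for $v$. The duality gaps of a pair $(\hat v,\hat\pi)$ are
$$\varepsilon_1=\mathcal L(\hat v,\hat\pi)-\inf_\pi\mathcal L(\hat v,\pi),\qquad \varepsilon_2=\mathrm{Cost}-\inf_\pi\mathcal L(\hat v,\pi).$$

**Dataset transfer.** Let $\mathbb P=\sum_{n=1}^N\alpha_n\mathbb P_n$ and $\mathbb Q=\sum_{n=1}^N\alpha_n\mathbb Q_n$, where $\alpha_n>0$ and the $\mathbb P_n$ have disjoint supports. A plan sends class $n$ to a distribution $\mu_n$, and every tuple $\mu\in\mathcal P(\mathcal Y)^N$ arises in this way. Our costs depend only on this tuple, so we also call $\mu$ a plan. It is *feasible* if $\bar\mu=\sum_n\alpha_n\mu_n$ equals $\mathbb Q$. An *OT plan* is a feasible plan of least cost.

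**Definition 1 (Clustered target).** The target is *$r$-clustered* if the supports $S_n$ of the $\mathbb Q_n$ are connected and their pairwise distances exceed $r$. The *label error* of a plan is
$$\mathrm{err}(\mu)=\sum_n\alpha_n\,\mu_n\{y:\mathrm{dist}(y,S_n)>r/2\}.$$

For a feasible plan, this is the mass sent to a wrong class. With two balanced classes it equals $\mu_1(S_2)=\mu_2(S_1)$.

**Definition 2 (Order of a cost).** A functional has *order at most $K$* if, for some continuous loss $\ell$,
$$\mathcal F(\mu)=\mathbb E\,\ell\big((n_1,y_1),\dots,(n_K,y_K)\big).$$
Here the pairs are independent, with $n_k\sim\alpha$ and $y_k\sim\mu_{n_k}$.

Such a functional is weakly continuous and is a polynomial of degree at most $K$ in $\mu$. Averaging $\ell$ over a larger batch does not raise the order.

**Definition 3 (Guidance rule).** Let $A=(A_1,\dots,A_N)$ list $m$ labeled points for each class. A *guidance rule* of order at most $K$ assigns to each $A$ a convex functional $\mathcal F_A$ of that order. It may depend on $D$, $r$ and $\alpha$, but it has no other access to $\mathbb Q$. The rule is:

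- *label-linear* if $\mathcal F_A-\mathcal F_{A'}$ is affine for all $A,A'$;
- *class-wise* if $\mathcal F_A(\mu)=\sum_n\mathcal D_{A,n}(\mu_n)$.

For $A_n\subset S_n$, let $\mathrm{Err}(\mathbb Q,A)$ be the largest label error of an OT plan for $\mathcal F_A$. Ties must count against the rule, since the correct plan also minimizes the zero functional.

**The energy-distance rule.** Put $\mathcal E^2(\nu,\nu')=-\frac12\iint\|y-y'\|\,d(\nu-\nu')^{\otimes2}$. Let $\hat{\mathbb Q}_n$ be the empirical distribution of $A_n$. Given $A$, the method of Asadulaev et al. minimizes
$$\mathcal F_{\rm G}(\mu)=\sum_n\alpha_n\mathcal E^2(\mu_n,\hat{\mathbb Q}_n).$$
This rule has order two and is label-linear and class-wise. It stays label-linear if the kernel is changed or if any label-independent regularizer is added.

## 3 Related Work: Class Structure in Discrete and Continuous OT

**Discrete OT.** Ferradans et al. (2014) and Courty et al. (2017) regularize a transport matrix with a graph Laplacian, the tool used for label propagation by Zhu et al. (2003). The closest recovery theorems are those of Rahbar et al. (2023) for sum-of-norms regularization and Maunu (2025) for Schatten regularization. They concern finite data whose matching clusters are already favored by the ground cost. These methods act on a matrix indexed by the target sample, so their costs can use the unlabeled points directly.

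**Continuous OT.** Asadulaev et al. (2024) prove that their cost is convex and test it with ten labels per class. We know of no earlier exact recovery theorem or lower bound for guidance rules on clustered targets.

**Sample-based losses and convex polynomials.** The correspondence between unbiased estimators and polynomials goes back to Halmos (1946). Frongillo et al. (2023) use it to count the samples needed to implement a given divergence. We instead fix the task and minimize the order over all convex costs. A polynomial that is convex on the whole space and affine on a segment is affine on every parallel line. This classical property underlies stability results in parametric optimization (Bank et al., 1982). It can fail for our costs, which need to be convex only on probability distributions.

## 4 Lower Bounds for Convex Cost Functionals

Throughout this section, $N=2$, $\alpha_1=\alpha_2=\frac12$, $D\ge2$, $0<r\le\frac18$ and $m\ge1$. Appendix A contains all proofs.

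### 4.1 Rigidity in Degree Five

Suppose that site $i$ carries mass $q_i$, of which $a_i$ is assigned to the first class. The possible configurations form the polytope
$$\Omega_s=\Big\{(q,a)\in\mathbb R^s\times\mathbb R^s:\ 0\le a_i\le q_i,\ \sum_iq_i=1\Big\}.$$

**Theorem 1 (Rigidity).** Let $f$ be a polynomial of degree at most five that is convex on $\Omega_s$. Let $Z(q)$ be the set of minimizers of $f(q,\cdot)$ over $0\le a\le q$. If $\inf_q\operatorname{diam}Z(q)>0$, then $f$ does not depend on $a$ on $\Omega_s$.

An isolated piece of the target can be joined to either class by a bridge of negligible mass. A successful cost must therefore be undecided about the class of that piece. Theorem 1 says that below degree six, it is then undecided about how to split the piece as well. Lemma 1 in §5.1 shows that the theorem fails in degree six.

### 4.2 Label Error of Guidance Rules

**Theorem 2 (Label-linear rules).** Consider a label-linear guidance rule that has order at most five, or is class-wise of any finite order. Then
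$$\sup_{\mathbb Q,A}\mathrm{Err}(\mathbb Q,A)\ge\tfrac12,$$
where the supremum is over $r$-clustered targets and lists $A_n\subset S_n$.

The bound is attained by $\mathcal E^2(\mu_1,\mu_2)$, which ignores the labels and returns $\mu_1=\mu_2=\mathbb Q$. The next theorem allows random labels and arbitrary dependence on them.

**Theorem 3 (Arbitrary rules).** Let each $A_n$ consist of $m$ independent samples from $\mathbb Q_n$.

(a) For every guidance rule of order at most five and every $\theta>0$, there is an $r$-clustered target on which $\mathrm{Err}(\mathbb Q,A)>0$ with probability at least $1-\theta$.

(b) For every guidance rule of order at most three, there is an $r$-clustered target with
$$\mathbb E\,\mathrm{Err}(\mathbb Q,A)\ge\tfrac12-mr^{D-1}.$$

Both bounds are witnessed by finitely many lists $A$, so the rule need not be measurable in $A$. Part (a) makes no claim about the size of the error.

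**Relation to prior works.** Part (b) covers $\mathcal F_{\rm G}$ and its analogue for every continuous positive definite kernel. With unlimited unlabeled data and exact optimization, each of these rules needs at least $r^{1-D}/4$ labels per class to guarantee mean error $1/4$.

## 5 Learning with a Cost of Order Six

In this section $N$, $\alpha$, $D$ and $r>0$ are arbitrary.

### 5.1 The Propagating Cost Functional

Fix a finite Lipschitz partition of unity $\{\psi_i\}$ on $\mathcal Y$ whose cells $O_i=\{\psi_i>0\}$ have diameter at most $r/2$. Write $i\sim j$ if two distinct cells intersect. Define
$$a_{ni}=\alpha_n\int\psi_i\,d\mu_n,\qquad q_i=\sum_na_{ni},\qquad g_{nij}=a_{ni}q_j-a_{nj}q_i .$$
Let $O_{i_n}$ be a cell containing a labeled point of class $n$. The *propagating cost* is $\mathcal F_6=\mathcal F_{\rm lab}+\mathcal F_{\rm prop}+\mathcal F_{\rm marg}$, where
$$\mathcal F_{\rm lab}=\sum_n(q_{i_n}-a_{ni_n}),\qquad \mathcal F_{\rm prop}=\sum_n\sum_{i\sim j}g_{nij}^2\,(8+a_{ni}^2+a_{nj}^2),$$
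$$\mathcal F_{\rm marg}=162N\sum_{i\sim j}(q_i^2+q_j^2)+\sum_iq_i^2-\frac12\iint\|y-y'\|\,d\bar\mu\,d\bar\mu .$$
The term $\mathcal F_{\rm marg}$ is constant on feasible plans. Its purpose is to make the sum convex and to control the output marginal.

**Lemma 1 (Exact convexification).** The polynomial
$$(a_1q_2-a_2q_1)^2\,(8+\|a\|^2)+162\,\|q\|^2$$
is convex on $\{(q,a)\in\mathbb R^2\times\mathbb R^2:\|a\|\le1\}$.

**Theorem 4 (One label per class suffices).** The cost $\mathcal F_6$ defines a label-linear guidance rule of order at most six. For every $r$-clustered target and every choice of one labeled point in each $S_n$, its only OT plan is $\mu=(\mathbb Q_1,\dots,\mathbb Q_N)$.

**Practical considerations.** A sample $(n_k,y_k)$ gives the unbiased estimate $\mathbf 1[n_k=n]\psi_i(y_k)$ of $a_{ni}$. Using a different sample for each factor gives an unbiased Lipschitz estimator of $\mathcal F_6$. Thus Algorithm 2 of Asadulaev et al. applies without modification.

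**Relation to prior works.** The sum of the $g_{nij}^2$ is a graph Laplacian penalty with denominators cleared. Adding a convex function of the constrained variables is the augmented Lagrangian idea (Hestenes, 1969). Kurdyka and Spodzieja (2015) convexify *positive* polynomials by multiplying them by a power of $1+\|x\|^2$. Lemma 1 combines these two devices for a polynomial whose zeros must be preserved.

### 5.2 Error Bounds for Approximate Solutions

The cost $\mathcal F_6$ is not strongly convex, so the error analysis of Asadulaev et al. (2024, Theorem 3) does not apply. Its label error nevertheless obeys a bound with the same exponent.

**Theorem 5 (Label error via duality gaps).** In the setting of Theorem 4, let $(\hat v,\hat\mu)$ have total gap $\varepsilon=\varepsilon_1+\varepsilon_2$ for $\mathcal F_6$. The plan $\hat\mu$ need not be feasible. Then
$$\mathcal E^2\Big(\sum_n\alpha_n\hat\mu_n,\ \mathbb Q\Big)\le2\varepsilon,\qquad \mathrm{err}(\hat\mu)\le C\sqrt\varepsilon,$$
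where $C$ depends only on the target and the partition of unity.

## 6 Illustration: The Energy Distance on Two Spheres

The hard targets in §4 have connections of small mass. The energy-distance rule also loses on targets with uniform classes. Let $\mathbb Q_1$ and $\mathbb Q_2$ be the laws of $(\Delta,\sqrt{1-\Delta^2}\,z)$ and $(-\Delta,\sqrt{1-\Delta^2}\,z)$, where $z$ is uniform on the unit sphere of $\mathbb R^{D-1}$. This target is $\Delta$-clustered. Let $\Phi$ be the standard normal distribution function.

**Proposition 1 (Unlabeled data can hurt).** Fix $m\ge1$ and $\kappa>0$, and let $\Delta^2=\kappa/\sqrt{2m(D-1)}$. Draw $m$ labeled points independently from each class. As $D\to\infty$, the label error of the OT plan for $\mathcal F_{\rm G}$ converges in probability to the unique root of
$$e=\Phi(-2\kappa e).$$
The error of the classifier $y\mapsto\operatorname{sign}\big\langle y,\int y'\,d(\hat{\mathbb Q}_1-\hat{\mathbb Q}_2)(y')\big\rangle$ converges in probability to $\Phi(-\kappa)$, which is strictly smaller.

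For $\kappa=3$ the two limits are about $0.163$ and $0.0013$. For large $\kappa$ the first decays like $\sqrt{\log\kappa}/\kappa$, while the second has a Gaussian tail. Mai and Couillet (2018) found related high-dimensional failures of graph-based semi-supervised methods.

## 7 Discussion

Changing the kernel cannot make the class-guided cost propagate labels. A label-linear rule must couple different classes and must have order at least six.

Both restrictions in Definition 3 matter. If the cost may use unlabeled samples directly, one can replace $q_i$ by $\int\psi_i\,d\mathbb Q$, and then $\mathcal F_{\rm lab}+\sum g_{nij}^2$ is exact, convex and of order two. If convexity is dropped, $\mathcal F_{\rm lab}+\sum_{i\sim j}\sum_{n\ne k}a_{ni}a_{kj}$ is exact and of order two.

There are several *limitations*. The lower bounds assume no lower bound on the target density. For orders four and five with random labels or nonlinear label dependence, we exclude exact recovery but do not determine the best error. The cost $\mathcal F_6$ uses a number of cells exponential in $D$, and the constant in Theorem 5 can be large. We make no claim about the convergence of neural training or about overlapping classes.

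## A Proofs

### A.1 Proofs of Results of §4.1

Let $f$ be a polynomial that is convex on a convex set $\Omega$, and let $d,e$ lie in the span of $\Omega-\Omega$. At every point of $\Omega$,
$$(\partial_e\partial_df)^2\le\partial_e^2f\cdot\partial_d^2f. \tag{1}$$
Indeed, restrict $f$ to a polytope in $\Omega$ that contains the point and spans both directions. The Hessian is positive semidefinite on its relative interior, and on its boundary by continuity.

**Proof of Theorem 1.** We use induction on $s$. If $s=1$, then $f(1,\cdot)$ is a polynomial that is constant on an interval, so it is constant. Let $s\ge2$. By induction, $f$ is independent of $a$ on each face $\{q_i=a_i=0\}$.

*Step 1: vanishing on faces.* Let $P_j$ be the homogeneous quartic in $(q,a)\in\mathbb R^{2s}$ that equals $\partial_{a_j}f$ when $\sum q_i=1$. We must show that every $P_j$ is zero.

Fix $i\ne j$. On the face $\{q_i=a_i=0\}$ we have $\partial_{a_j}f=\partial^2_{a_j}f=0$. By (1), all derivatives of $P_j$ tangent to $\{\sum_k q_k=1\}$ vanish on this face. Its radial derivative vanishes by Euler's identity. The cone over the face has nonempty interior in the subspace $\{q_i=a_i=0\}$. Hence
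$$\text{every monomial of }P_j\text{ has degree at least two in }(q_i,a_i),\quad\text{for each }i\ne j. \tag{2}$$
Moreover,
$$\text{if }P_j\text{ does not involve }a_j,\text{ then }P_j=0. \tag{3}$$
Indeed, in that case $\partial_{a_j}^2f=0$ on $\Omega_s$. By (1), $P_j$ is constant on $\Omega_s$, and it vanishes on a face.

If $s\ge3$, then by (2) two sites other than $j$ use up all four degrees of $P_j$, so (3) applies.

It remains to treat $s=2$. Write $q=(1-t,t)$, so that $f=f(t,a)$ with $a\in[0,1-t]\times[0,t]$.

*Step 2: one constant fiber suffices.* Suppose that $f(t_0,\cdot)$ is constant for some $0<t_0<1$. As in Step 1, $P_j$ and its gradient vanish on the hyperplane $\lambda=0$, where $\lambda=(1-t_0)q_2-t_0q_1$. Thus $P_j=\lambda^2\tilde P_j$ for a quadratic form $\tilde P_j$.

Let $i\neq j$. The lowest degree in $(q_i,a_i)$ is additive under products, and it is zero for $\lambda$. By (2), $\tilde P_j$ involves only $q_i$ and $a_i$. Now (3) gives $P_j=0$.

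We therefore assume that no such $t_0$ exists and derive a contradiction. For $0<t<1$, the convex set $Z(t)$ then has empty interior. So it is a segment, and its length is bounded below uniformly in $t$. Its lexicographically ordered endpoints are semialgebraic functions of $t$. Such functions are analytic outside a finite set (Bochnak et al., 1998).

*Step 3: the segment cannot rotate.* Suppose that the direction of $Z(t)$ is not constant on some interval of analyticity. On a smaller interval, $Z(t)$ lies on the line $g=0$, where
$$g=a_2-\beta(t)x-\gamma(t),\qquad x=a_1,\qquad \beta\ne0,\qquad\beta'\ne0 .$$
Expand $f=\sum_{k=0}^5h_k(t,x)g^k$. Each $h_k$ is a polynomial in $x$ with coefficients analytic in $t$.

The segment is not parallel to an axis, so its relative interior lies in the open rectangle. There $\nabla_af=0$. It follows that $h_1=0$ and $h_0=h_0(t)$. Let $k\ge2$ be the least index with $h_k\not\equiv0$, and fix $t$ with $h_k(t,\cdot)\ne0$. Differentiating $k$ times in $t$ at fixed $a$ gives, on the line $g=0$,
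$$\partial_t^kf=h_0^{(k)}(t)+k!\,(-\beta'x-\gamma')^k\,h_k(t,x).$$
The left side has degree at most $5-k$ in $x$. Since $\beta'\ne0$, we obtain $2k+\deg_xh_k\le5$. Hence
$$k=2,\qquad \deg_xh_2\le1 . \tag{4}$$

Let $d$ be the fixed direction $(1,\beta(t))$ in the $a$-plane. At this value of $t$ we have $\partial_dg=0$. So (4) gives $\partial_d^2f=O(|g|^3)$ near an interior point of the segment. By (1), every mixed derivative $\partial_e\partial_df$ is $O(|g|^{3/2})$ there. On the other hand,
$$\partial_d\partial_{a_2}f=2g\,\partial_xh_2+O(g^2),$$
$$\partial_d\partial_tf=-2g\big[(\beta'x+\gamma')\,\partial_xh_2+\beta'h_2\big]+O(g^2).$$
The first identity forces $\partial_xh_2=0$. The second then forces $\beta'h_2=0$, a contradiction.

*Step 4: the segment must rotate.* By Step 3, the direction of $Z(t)$ is piecewise constant. At an exceptional point $t_0\in(0,1)$, subsequential limits of $Z(t)$ from either side are nondegenerate segments. They lie in $Z(t_0)$, because $f$ and the rectangle vary continuously. Since $Z(t_0)$ is itself a segment, the two directions agree.

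Thus the direction is constant on $(0,1)$. The lengths are bounded below, so this direction is horizontal because the height of the rectangle vanishes as $t\to0$. It is also vertical because the width vanishes as $t\to1$. This is a contradiction. ∎

### A.2 Proofs of Results of §4.2

Let $H=\{y\in\mathcal Y:y_D=0\}$, and let $E_1,E_2$ be the faces $\{y_D=1\}$ and $\{y_D=-1\}$ of the cube.

**Lemma 2 (Light bridges).** Let $C_1,C_2\subset H$ be compact sets at distance greater than $r$, and let $\nu_n\in\mathcal P(C_n)$. There are distributions $\xi_n$ with $\xi_n(H)=0$ such that
$$\mathbb Q_n^\tau=(1-\tau)\nu_n+\tau\xi_n,\qquad0<\tau<1,$$
form an $r$-clustered target with $S_n\supset C_n\cup E_n$.

Fix a cost of finite order. Any sequence of OT plans for $\mathbb Q^\tau$ with $\tau\to0$ has a subsequence converging weakly to an OT plan $\mu$ for $\frac12(\nu_1+\nu_2)$. Along this subsequence the errors tend to $\mu_1(C_2)$.

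**Proof.** Let $S_n$ consist of $E_n$ and the vertical segments joining $C_n$ to $E_n$. These two sets are compact and connected, and their distance exceeds $r$. Let $\xi_n$ charge every point of a countable dense subset of $S_n\setminus H$.

By compactness, OT plans $\mu^\tau$ have a weak limit point $\mu$, and it is feasible for $\frac12(\nu_1+\nu_2)$. If $\mu'$ is also feasible for this target, then $(1-\tau)\mu'+\tau\xi$ is feasible for $\mathbb Q^\tau$. Comparing costs and letting $\tau\to0$ gives $\mathcal F(\mu)\le\mathcal F(\mu')$. Finally, $\mu_1^\tau(S_2)\to\mu_1(S_2)=\mu_1(C_2)$, since $S_2$ is open and closed in $S_1\cup S_2$. ∎

**Proof of Theorem 2.** Suppose that $\mathrm{Err}\le\frac12-\eta$ always holds, with $\eta>0$. Fix labels $A^0$ with $A_n^0\subset E_n$, and write $\mathcal F=\mathcal F_{A^0}$.

*Step 1: isolated pieces are undecided.* Let $S\subset H$ be finite, and let $z\in H$ satisfy $\mathrm{dist}(z,S)>r$. For $q\in\mathcal P(S)$, the feasible plans for $\frac12(q+\delta_z)$ are
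$$\mu_1=a+(1-|a|)\delta_z,\qquad \mu_2=q-a+|a|\delta_z,\qquad0\le a\le q, \tag{5}$$
where $|a|$ is the mass of $a$. Apply Lemma 2 to $\nu=(q,\delta_z)$ and to $\nu=(\delta_z,q)$. The labels $A^0$ are valid in both cases. We obtain one minimizer with $|a|\ge\frac12+\eta$ and another with $|a|\le\frac12-\eta$. So the set of minimizers has $\ell^1$-diameter at least $2\eta$ for every $q$.

*Step 2: swapping has a constant price.* On the first axis, put
$$J=[-1,0],\qquad y_1=-\tfrac35,\qquad y_2=-\tfrac25,\qquad d=(\delta_{y_2}-\delta_{y_1},\ \delta_{y_1}-\delta_{y_2}).$$
We claim that $\partial_d\mathcal F$ is constant on $\mathcal P(J)^2$.

Suppose first that the order is at most five. Let $G$ consist of the points $z_j=j/5$, $1\le j\le5$, together with any finite subset of $J$ containing $y_1,y_2$. Take $z=z_j$ and $S=G\setminus\{z_j\}$. By Step 1 and Theorem 1, the cost of (5) does not depend on $a$. Therefore $\partial_d\mathcal F$ vanishes on the section
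$$\mu_1(z_j)+\mu_2(z_j)=1$$
of the polytope $\mathcal P(G)^2$. These five hyperplanes are distinct, and each meets the relative interior. Since $\partial_d\mathcal F$ has degree at most four, it vanishes on $\mathcal P(G)^2$. Weak continuity extends this to $\mathcal P(J)^2$.

Suppose instead that $\mathcal F=\mathcal D_1(\mu_1)+\mathcal D_2(\mu_2)$. Apply Step 1 with $S=\{y\}\subset J$ and $z=1$. Two convex functions with constant sum on an interval are affine on it. Being polynomials, both $\mathcal D_n$ are then affine on the whole segment $[\delta_y,\delta_z]$.

Subtract from $\mathcal D_n$ its tangent at $\delta_z$. The result is nonnegative, convex and continuous, and it vanishes at every $\delta_y$ with $y\in J$. Hence it vanishes on $\mathcal P(J)$. So $\mathcal F$ is affine on $\mathcal P(J)^2$, which proves the claim in this case too.

*Step 3: two targets that require opposite prices.* Choose new labels $A_1\subset[-1,-\frac45]$ and $A_2\subset[-\frac15,0]$. By label-linearity, $\partial_d\mathcal F_A$ equals a constant $c$ on $\mathcal P(J)^2$.

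Apply Lemma 2 with $C_1=A_1\cup\{y_2\}$, $C_2=A_2\cup\{y_1\}$ and $\nu=(\delta_{y_2},\delta_{y_1})$. The limiting feasible plans are $(\delta_{y_1},\delta_{y_2})+td$ for $0\le t\le1$, with error $1-t$. Some minimizer has $t>\frac12$. Hence $c\le0$.

Now take $J_1=[-1,y_1]$, $J_2=[y_2,0]$ and
$$\mathbb Q_n=\tfrac34\delta_{y_n}+\tfrac14\mathrm{Unif}(J_n).$$
This target is $r$-clustered, and $A$ is valid for it. Start from an OT plan and move in direction $d$ until $\mu_1(y_1)=0$ or $\mu_2(y_2)=0$. The plan stays feasible, and it stays optimal because $c\le0$. Its final error is at least $\frac34$, a contradiction. ∎

**Proof of Theorem 3(a).** Let $b=\frac18$ and $J=[b,1]$. Let $A_1$ consist of $m$ copies of $b$, and $A_2$ of $m$ copies of $-b$. Choose $0<\eta<\frac13$ with $6m\eta\le\theta$. If
$$\mathbb Q_1(b)\ge1-3\eta\quad\text{and}\quad\mathbb Q_2(-b)\ge1-3\eta, \tag{6}$$
then $A$ is drawn with probability at least $1-\theta$. Suppose, for a contradiction, that $\mathrm{Err}(\mathbb Q,A)=0$ for every $r$-clustered target satisfying (6).

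Write $\nu^-$ for the reflection of $\nu$ through the origin. For $q\in\mathcal P(J)$ and a measure $0\le a\le q$, put
$$f(q,a)=\mathcal F_A\big(a+(q-a)^-,\ q-a+a^-\big).$$
The plan on the right is feasible for $\frac12(q+q^-)$. For $p\in\mathcal P(J)$, define
$$q_p=(1-2\eta)\delta_b+\eta p+\eta\delta_1,\qquad \Psi(p)=f(q_p,q_p-\eta\delta_1)-f(q_p,q_p).$$

Suppose that $p$ is supported on at most five points. Then $q_p$ has at most seven atoms, including $b$ and $1$. Two consecutive atoms are therefore at distance at least $\frac7{48}>r$. Let $U$ and $V$ be the atoms to the left and right of this gap.

Fix $a=q=q_p$ on $U$. Let $(q,a)$ vary on $V$, subject to $q(V)=q_p(V)$. For every such $q$, the choices $a|_V=q|_V$ and $a|_V=0$ each give a pair $(\nu_1,\nu_2)$ with supports at distance greater than $r$. The corresponding targets of Lemma 2 satisfy (6) when $\tau\le\eta$. Their OT plans have zero error, so both choices are optimal in the limit.

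After rescaling by $q_p(V)$, Theorem 1 shows that $f$ does not depend on $a|_V$. Since $1\in V$, we get $\Psi(p)=0$.

We can write $\Psi(p)=\int\phi\,dp^{\otimes5}$ with $\phi$ symmetric and continuous. Take $p=\sum_{i=1}^5t_i\delta_{x_i}$. The resulting homogeneous polynomial in $t$ is zero, and its coefficient of $t_1\cdots t_5$ is $5!\,\phi(x_1,\dots,x_5)$. Thus $\phi=0$, and $\Psi(p)=0$ for every $p$.

Finally, let $p$ be uniform on $J$. The classes $(q_p,q_p^-)$ form an $r$-clustered target satisfying (6), so the correct plan is optimal. Since $\Psi(p)=0$, a plan with error $\eta$ is optimal as well. This is a contradiction. ∎

**Proof of Theorem 3(b).** *Step 1: flat directions of a cubic.* Suppose that a convex cost $\mathcal F$ of order at most three is constant on a segment with direction $d$. By (1), $\partial_e\partial_d\mathcal F=0$ on this segment for every tangent direction $e$. Differentiating along the segment gives $\partial_e\partial_d^2\mathcal F=0$. The affine function $\partial_d^2\mathcal F$ therefore vanishes identically. By (1) again, $\partial_d\mathcal F$ is constant. It is zero on the segment, so
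$$\partial_d\mathcal F=0\quad\text{on all of }\mathcal P(\mathcal Y)^2. \tag{7}$$

*Step 2: a target without bridges.* A grid with $\lceil2/r\rceil$ points per axis provides a set $G\subset H$ of even size $2k>r^{1-D}$ with pairwise distances greater than $r$. We may assume $m<k$, since otherwise the claim is trivial. For each list $A$ in $G$, fix an OT plan $\mu^A$ for $\mathcal F_A$ and the uniform distribution on $G$.

Split $G$ uniformly at random into halves $C_1,C_2$, and draw $A_n$ from $\nu_n=\mathrm{Unif}(C_n)$. Given $A$, the split is uniform among those consistent with $A$. If $u$ points are unlabeled, each of them belongs to either given class with probability at least $(k-m)/u$. Also $\mu_1^A(y)+\mu_2^A(y)=1/k$ for every $y\in G$. Therefore
$$\mathbb E\,\mu_1^A(C_2)=\tfrac12\,\mathbb E\big[\mu_1^A(C_2)+\mu_2^A(C_1)\big]\ge\frac{k-m}{2k}>\frac12-mr^{D-1}.$$
Fix a split for which the expectation over $A$ satisfies this bound.

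*Step 3: bridges do not help.* Let $\mathbb Q^\tau$ be given by Lemma 2, and fix $A$ with $A_n\subset C_n$. From any sequence $\tau\to0$, pass to a subsequence on which OT plans $\mu^\tau$ converge to an OT plan $\mu^0$. The direction $d=\mu^A-\mu^0$ satisfies (7).

The vector $x^\tau=\mu_1^\tau|_G/(1-\tau)$ lies in the box $[0,1/k]^G$ and tends to $\mu_1^0$. For fixed $0<t<1$,
$$x^\tau+td_1=t\mu_1^A+(1-t)\Big[\mu_1^0+\frac{x^\tau-\mu_1^0}{1-t}\Big].$$
Near $\mu_1^0$ the box coincides with a cone with vertex $\mu_1^0$. So the bracket lies in the box for small $\tau$. It follows that $\mu^\tau+(1-\tau)td$ is feasible, and by (7) it is optimal.

Its error tends to $(1-t)\mu_1^0(C_2)+t\mu_1^A(C_2)$. Letting $t\to1$ gives
$$\liminf_{\tau\to0}\mathrm{Err}(\mathbb Q^\tau,A)\ge\mu_1^A(C_2).$$
There are finitely many such lists, and their probabilities converge to those of Step 2. Any sufficiently small $\tau$ gives the required target. ∎

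### A.3 Proofs of Results of §5

**Proof of Lemma 1.** Put $g=a_1q_2-a_2q_1$ and $h=8+\|a\|^2\in[8,9]$. Let dots denote derivatives along a line, and put $u=|g|\,\|\dot a\|$. We have $|\ddot g|\le2\|\dot a\|\|\dot q\|$. The second derivative of the polynomial equals
$$2h\dot g^2+2hg\ddot g+8g\dot g\langle a,\dot a\rangle+2u^2+324\|\dot q\|^2 .$$
This is at least
$$16\dot g^2-36u\|\dot q\|-8u|\dot g|+2u^2+324\|\dot q\|^2=(4|\dot g|-u)^2+(u-18\|\dot q\|)^2\ge0 .\qquad∎$$

**Proof of Theorem 4.** The variables $a_{ni}$ and $q_i$ are linear in $\mu$, and $a_{ni}^2+a_{nj}^2\le1$. By Lemma 1, the sum of $\mathcal F_{\rm prop}$ and the first term of $\mathcal F_{\rm marg}$ is convex. The other terms are convex too, the last one because $\mathcal E^2\ge0$. The order is at most six, and only the linear term $\mathcal F_{\rm lab}$ depends on the labels.

Let $I_n$ index the cells that meet $S_n$. Two intersecting cells have a union of diameter at most $r$. So the sets $I_n$ are disjoint, and no edge joins two of them. Each $I_n$ is a connected subgraph, because its cells form an open cover of the connected set $S_n$ and all meet it. For feasible plans, $q_i$ equals $q_i^*=\int\psi_i\,d\mathbb Q$, which is positive exactly on $\bigcup_nI_n$.

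The correct plan $\mu^*$ has $a_{ni}^*=q_i^*\mathbf 1[i\in I_n]$. Both nonnegative terms $\mathcal F_{\rm lab}$ and $\mathcal F_{\rm prop}$ vanish at $\mu^*$. Since $\mathcal F_{\rm marg}$ is constant on feasible plans, they vanish at every OT plan.

For such a plan, the ratio $a_{ni}/q_i$ is constant on $I_n$ and equals one at $i_n$. Hence $\mu_k(S_n)=0$ for all $k\ne n$. Feasibility now gives $\mu_n=\mathbb Q_n$. ∎

**Proof of Theorem 5.** For a functional $\mathcal G$, define its midpoint gap
$$\mathsf J[\mathcal G]=\tfrac12\mathcal G(\hat\mu)+\tfrac12\mathcal G(\mu^*)-\mathcal G\big(\tfrac12(\hat\mu+\mu^*)\big).$$
The values of $\mathcal L(\hat v,\cdot)$ at $\hat\mu$ and $\mu^*$ exceed its infimum by $\varepsilon_1$ and $\varepsilon_2$. Hence $\mathsf J[\mathcal F_6]\le\varepsilon/2$.

Put $\nu=\sum_n\alpha_n\hat\mu_n$. The cost remains convex when the last two terms of $\mathcal F_{\rm marg}$ are removed. Their midpoint gaps therefore give
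$$\|\hat q-q^*\|^2+\mathcal E^2(\nu,\mathbb Q)\le2\varepsilon . \tag{8}$$
This proves the first claim. For the second, assume $\varepsilon\le1$. Implied constants below depend only on the target and the partition.

*The edge terms.* We have $\mathsf J[\mathcal F_{\rm lab}]=0$ and $\mathsf J[\mathcal F_{\rm marg}]\ge0$, so $\mathsf J[\mathcal F_{\rm prop}]\le\varepsilon/2$. Each $g=g_{nij}$ is bilinear in $(a,q)$ and vanishes at $\mu^*$. By (8), its value at the midpoint is $\hat g/2+O(\sqrt\varepsilon)$. Its contribution to $\mathsf J[\mathcal F_{\rm prop}]$ is thus at least
$$4\hat g^2-9\big(\hat g/2+O(\sqrt\varepsilon)\big)^2\ge\hat g^2-O(\varepsilon).$$
Summing these bounds shows that every $\hat g_{nij}$ is $O(\sqrt\varepsilon)$.

*The label term.* The sets $U_n=\bigcup_{i\in I_n}O_i$ are disjoint, and
$$\nu(U_n)\ge\sum_{i\in I_n}\hat q_i\ge\alpha_n-O(\sqrt\varepsilon).$$
Construct a plan $\mu'$ with output marginal $\nu$ as follows. Give class $n$ mass $\min\{\alpha_n,\nu(U_n)\}$ from $\nu|_{U_n}$, and use the remaining mass to fill the deficits. Then $a'=a^*+O(\sqrt\varepsilon)$, so $(\mathcal F_{\rm lab}+\mathcal F_{\rm prop})(\mu')=O(\sqrt\varepsilon)$.

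In the inequality $\mathcal L(\hat v,\hat\mu)\le\mathcal L(\hat v,\mu')+\varepsilon_1$, the potential terms and $\mathcal F_{\rm marg}$ cancel. Hence $\mathcal F_{\rm lab}(\hat\mu)=O(\sqrt\varepsilon)$.

*Propagation.* Fix $n$ and put $b_i=\hat q_i-\hat a_{ni}\ge0$. We have $b_{i_n}=O(\sqrt\varepsilon)$. For $i\sim j$, the identity $\hat g_{nij}=b_j\hat q_i-b_i\hat q_j$ gives
$$q_i^*b_j\le b_i+O(\sqrt\varepsilon).$$
Following paths in $I_n$, we obtain $b_i=O(\sqrt\varepsilon)$ for all $i\in I_n$. Therefore
$$\alpha_n\hat\mu_n(U_n)\ge\sum_{i\in I_n}\hat a_{ni}\ge\alpha_n-O(\sqrt\varepsilon).$$
Every point of $U_n$ is within $r/2$ of $S_n$, which completes the proof. ∎

### A.4 Proofs of Results of §6

**Proof of Proposition 1.** Write $y=(s\Delta,\sqrt{1-\Delta^2}\,z)$ with $s=\pm1$, and put $\sigma=\frac12(\hat{\mathbb Q}_1-\hat{\mathbb Q}_2)$. The feasible plans are $\mu_{1,2}=(1\pm u)\mathbb Q$, where $|u|\le1$ and $\int u\,d\mathbb Q=0$. The error of such a plan is $e=\frac12\int(1-su)\,d\mathbb Q$.

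All points lie on the unit sphere. By the parallelogram identity, the optimal $u$ minimizes
$$\iint k(\langle y,y'\rangle)\,d(u\mathbb Q-\sigma)^{\otimes2},\qquad k(t)=2-2\sqrt{1-t}.$$
By first-order optimality, $u$ maximizes $\int fu'\,d\mathbb Q$ over feasible $u'$, where
$$f(y)=\int k(\langle y,y'\rangle)\,d(\sigma-u\mathbb Q)(y').$$
Thus $u=\operatorname{sign}(f-\lambda)$ almost everywhere on $\{f\ne\lambda\}$, for a median $\lambda$ of $f$ under $\mathbb Q$.

We have $|k(t)-t|\le t^2$ on $[-1,1]$. For every $y'$ in the support,
$$\int\langle y,y'\rangle^2d\mathbb Q(y)\le\Delta^4+\frac1{D-1}.$$
Consequently
$$\|f-\langle\cdot,w\rangle\|_{L^1(\mathbb Q)}=O(1/D),\qquad w=\int y\,d(\sigma-u\mathbb Q).$$

The first coordinate of $w$ is $2\Delta e$. Its other coordinates form the vector
$$w'=\sqrt{1-\Delta^2}\Big(\int z\,d\sigma-\int uz\,d\mathbb Q\Big).$$
The first integral is a signed average of $2m$ independent uniform unit vectors. Its squared norm tends to $1/(2m)$ in probability. The second integral has norm at most $(D-1)^{-1/2}$ by Cauchy–Schwarz.

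From any sequence of dimensions, pass to a subsequence on which $\|w'\|^2\to1/(2m)$ almost surely. Fix such an outcome, and consider a further subsequence on which $e\to e_*$. Under $\mathbb Q$,
$$\big(s,\ \sqrt{2m(D-1)}\,f\big)\ \Longrightarrow\ (s,\ 2\kappa e_*s+\zeta),$$
where $\zeta$ is standard normal and independent of $s$. The second coordinate has a positive symmetric density. So the rescaled medians tend to zero, and ties have vanishing mass. It follows that
$$e_*=\Pr\big[s(2\kappa e_*s+\zeta)<0\big]=\Phi(-2\kappa e_*).$$
This equation has exactly one root, which lies in $(0,\frac12)$. Convergence in probability follows.

For the classifier that uses only the labels, the same computation with $w=\int y\,d\sigma$ gives the limiting score $\kappa s+\zeta$. Its error tends to $\Phi(-\kappa)<\Phi(-2\kappa e_*)$. ∎
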